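# A Constant Factor Approximation for Weighted Lower-Bounded k-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lower-bounded $k$-median problem, at most $k$ facilities are opened and each must serve a prescribed number of clients. We ask what happens when the clients have weights that multiply their connection costs but do not count toward the lower bounds. Known reductions to capacitated facility location treat the clients at one location as interchangeable, and so do not apply. We give a randomized polynomial-time $O(1)$-approximation for arbitrary nonnegative weights in general metrics. It violates no constraint, and it allows facility-dependent lower bounds and opening costs. The ratio does not depend on the weights, but it is very large: we prove a bound of $10^{13}$.

**Keywords:** Approximation algorithm · k-median · Lower bounds

## 1 Introduction

The $k$-median problem asks for at most $k$ facilities that minimize the total distance from the clients to their nearest open facilities. Constant factor approximations have long been known [5,9], and a recent preprint reaches the optimal ratio $1+2/e+\epsilon$ [19]. Client weights make no difference here, since a client of weight $w$ behaves like $w$ coinciding clients.

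In network design and in anonymous data publishing, an open facility must serve a minimum number of clients. Karger and Minkoff [14] and Guha *et al.* [11] introduced this constraint for facility location and gave bi-criteria algorithms. Svitkina [21] gave the first true constant factor approximation, Ahmadian and Swamy [1] improved the ratio to $82.6$, and Li [16] handled non-uniform lower bounds. For $k$-median with a uniform lower bound, Guo, Huang and Zhang [12] obtained the ratio $516+\epsilon$, and Han *et al.* [13] obtained $168$. A constant ratio is also known for non-uniform bounds [4].

In all these results a client has the same share in the objective as in the constraint. The two roles are often different. An anonymity requirement counts every person once, although some records matter more than others. Replacing a heavy client by several copies then changes the constraint. This leads to the following problem.

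**Definition 1 (weighted lower-bounded k-median).** *We are given clients $C$ and facilities $F$ in a metric space, an integer $k\ge1$, a weight $w_j\ge0$ for each client, and an integer $B_i\ge0$ and an opening cost $f_i\ge0$ for each facility. The task is to choose $S\subseteq F$ with $|S|\le k$ and $\sigma:C\to S$ with $|\sigma^{-1}(i)|\ge B_i$ for all $i\in S$, so as to minimize $\sum_{i\in S}f_i+\sum_{j\in C}w_j\,d(j,\sigma(j))$.*

We know of no earlier study of this problem, even for $B_i=B$ and $f_i=0$. Ignoring the weights gives the ratio $O(w_{\max}/w_{\min})$ in that case. The method of [12] needs equal weights in two places. It first closes every facility with few clients, which is unaffordable if one of them is heavy. It then turns surplus clients into supplies of a metric capacitated instance. With weights, the cheapest way to fill a facility may be a chain in which a heavy client takes a short step and releases a light client for a long one. The triangle inequality does not shortcut such a chain.

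The problem also contains knapsack median [15] with integer sizes $s_i$ and budget $K$ given in unary. Given $m$ clients, put $B_i=(m+1)s_i$ and add $(m+1)K$ clients of weight zero.

### 1.1 Our Results

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given a feasible instance of weighted lower-bounded $k$-median, returns a feasible solution whose cost is at most $10^{13}$ times the optimum with probability at least $1/2$.*

Repetition makes the failure probability exponentially small. We have not optimized the constant, and for unit weights the ratios cited above are much better.

The algorithm has two parts. The main reduction is in Sect. 3. The cost of leaving a location without a nearby facility depends on what happens at other locations, and we replace it by additive penalties on a hierarchy of balls. The right hierarchy depends on which balls the optimum leaves empty. We generate polynomially many hierarchies, one of which must be good. Each location then chooses independently from a menu of facilities, and the choices interact only through the clients that fill them.

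Interchanging clients and facilities turns the menu problem into a capacitated problem in which every supplier has its own price per unit of distance. Section 2 supplies the subroutine needed for it. For a fractional opening vector we write a linear program that reserves capacity for rounding. A cheap solution of the program can be rounded, and an expensive one yields an inequality that improves the vector.

### 1.2 Other Related Work

Capacitated facility location has constant factor approximations by local search [6,20] and by linear programming [2]. These analyses use a single metric for all facilities. For lower-bounded $k$-median with unit weights, ratios below $5$ are available in time exponential in $k$ [7].

Several of our tools are borrowed. The interchange of clients and facilities is due to Svitkina [21], and penalties for closed locations appear in [12,16]. The round-or-cut principle goes back to Carr *et al.* [8]. An *et al.* [2] combined it with multi-commodity flows, which inspired our program, and Dai and Li [10] derive inequalities from the costs of auxiliary instances. Our nets use the filtering of [9], and descending through nested balls is an idea of Mettu and Plaxton [18].

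We write $b(T)=\sum_{i\in T}b_i$, and $opt(I)$ for the optimum of an instance $I$. All input numbers are rational. When we need an estimate $\Lambda>0$ of an optimum, we try polynomially many powers of two and keep the best solution. The smallest estimate is so small that a solution of cost $O(\Lambda)$ has cost zero. We may therefore assume that optima are positive.

## 2 A Capacitated Problem with Rates

**Definition 2 (capacitated facility location with rates).** *Each point $v$ of a finite metric space has an integer demand $D_v\ge 0$. Each supplier $i$ has a location $v_i$, an opening cost $f_i\ge0$, an integer capacity $u_i\ge 0$ and a rate $w_i\ge0$. Shipping one unit from $i$ to $v$ costs $w_i\,d(v_i,v)$. Let $c(T)$ be the least cost of meeting all demands from the suppliers in $T$ within their capacities. The task is to minimize $f(T)+c(T)$.*

Assume that the instance is feasible. We add a supplier $0$ with $f_0=0$, $w_0=1$ and $u_0=\sum_vD_v$ at a new point. Its distance to all other points is a common number larger than both the diameter and the cost of the solution that opens all original suppliers. An integral shipment that uses supplier $0$ can be replaced by that solution, so this addition is harmless.

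### 2.1 Constructing a Layered Network

Let $\omega_1>\dots>\omega_L$ be the distinct rates, and let $w_i=\omega_{t_i}$. The network has a node $(v,t)$ for each point $v$ and level $t$, and a source node $s_i$ for each supplier. It has three kinds of arcs.

- A *horizontal arc* from $(v,t)$ to $(v',t)$ has cost $\omega_t\,d(v,v')$ and no capacity bound.
- A *lift* $e$ has cost $0$ and a capacity $\kappa_e$. There is a lift from $(v,t)$ to $(v,t+1)$ of capacity $D_v$, and a lift from $s_i$ to $(v_i,t_i)$ of capacity $u_i$.
- The reverse of each lift is a *down arc*, with cost $0$ and no capacity bound.

Node $z=(v,L)$ has demand $D(z)=D_v$, and all other nodes have demand zero. A *$T$-flow* obeys the capacities and gives each node outside $\{s_i:i\in T\}$ a net inflow of at least its demand.

**Lemma 1.** *The minimum cost of a $T$-flow is $c(T)$, and it is attained without down arcs.*

*Proof.* Send a unit shipped from $i$ to $v$ through the lift of $s_i$, horizontally to $(v,t_i)$, and up to $(v,L)$. This gives a $T$-flow of cost $c(T)$.

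Conversely, take a $T$-flow, send $D_v$ more units down from $(v,L)$ to $(v,1)$ for each $v$, and cancel opposite flows. Now only the lifts of sources carry flow. A flow path from $s_i$ to $(v,1)$ never rises above level $t_i$, so it costs at least $w_i\,d(v_i,v)$ per unit. A path decomposition thus gives a fractional shipment of no greater cost, and the transportation polytope is integral. □

Fix a positive vector $y$ on the suppliers with $y_0\ge2$. The program $LP(y)$ has the following variables:

- a flow $g$, with $g_a\ge0$ on each horizontal arc and $g_e\in\mathbb R$ on each lift, where negative values mean flow on the down arc;
- an amount $h_P\ge0$ for each simple path $P$ that starts at a source, including paths without arcs;
- numbers $\lambda_z,\lambda_e\ge0$ for the nodes and the lifts.

Let $h^i(z)$ be the amount on paths from $s_i$ that end at $z$, and $h^i(e)$ the amount on paths from $s_i$ that use $e$. Let $h(z)$ and $h(e)$ be their sums over $i$, and let $in_g(z)$ be the net inflow of $g$ at $z$. The program minimizes $cost(g)+cost(h)$ subject to

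$$in_g(z)+h(z)-\lambda_z\ge D(z), \tag{1}$$
$$h^i(z)\le y_i\lambda_z, \tag{2}$$
$$g_e+2h(e)+32\lambda_e\le\kappa_e, \tag{3}$$
$$h^i(e)\le y_i\lambda_e. \tag{4}$$

Thus a node gains supply from $h$ only if the suppliers feeding it have total $y$-value above one.

The program is feasible: put $2u_0$ on the trivial path at $s_0$, let $\lambda_{s_0}=u_0$, and let $g$ distribute the remaining $u_0$ units. Writing each $h^i$ as an arc flow shows that it can be solved in polynomial time. Let $M$ be its optimum.

### 2.2 Rounding a Cheap Solution

We first show that a random set of suppliers can deliver a constant part of a fractional flow.

**Lemma 2.** *Consider walks $P$ with amounts $a_P$ in a directed graph. Each starts at the source of a supplier $i(P)$ and ends with an arc into a sink, of value $\nu(P)\ge0$ depending only on the sink. Some arcs, including all arcs into sinks, are bounded, and no walk repeats a bounded arc. Suppose that each bounded arc $e$ has a capacity $\kappa'_e$ with*

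$$\sum_{P\ni e}a_P\le\kappa'_e,\qquad \sum_{P\ni e,\ i(P)=i}a_P\le\tau_i\kappa'_e\quad\text{for all } i,$$

*where $\tau_i\in(0,1]$. Sample each supplier $i$ independently with probability $\tau_i$. Then we can compute a flow from the sampled sources that obeys the capacities, has expected value at least $\frac14\sum_Pa_P\nu(P)$, and has expected cost at most $\sum_Pa_P\,cost(P)$ for nonnegative arc costs.*

*Proof.* Let $X_i$ indicate that $i$ is sampled. Give each unbounded arc the capacity $\frac12\sum_P a_P(1+X_{i(P)}/\tau_{i(P)})$, summed over the walks through it with multiplicity. We compute a flow of maximum value. These capacities ensure the cost bound.

By augmenting to the sinks in order of decreasing value, we get a flow that is simultaneously maximum into every set $\{\nu>x\}$ (see [17]). Integrating over $x$, it suffices to prove the value bound when all values are $0$ or $1$. Delete the walks of value $0$.

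Give each walk a *need*, initially $a_P$, and process the suppliers in a fixed order. If $i$ is sampled, it sends *raw* flow along each of its walks, in the amount of the walk's need at the start of this turn divided by $\tau_i$. Before raw flow enters a bounded arc $e$, as much of it as possible is used to satisfy needs of walks through $e$. Flow used in this way lowers the need of a walk and follows that walk from $e$ to its sink. We call it *settled*. The rest stays raw and continues. All flow that is sent reaches a sink.

Settled flow loads each arc by at most the total amount of the walks through it. Once raw flow enters a bounded arc $e$, all walks through $e$ have need zero. Hence only one supplier sends raw flow through $e$, and it sends at most $\kappa'_e$. Half of the total flow therefore obeys all capacities.

Let $Y$ be the total amount sent. The needs at the start of the turn of $i$ are independent of $X_i$. So $E[Y]$ is the expected sum of the needs of the walks at their own turns. This is at least the expected sum of the final needs, which is at least $\sum_Pa_P-E[Y]$. Thus $E[Y/2]\ge\frac14\sum_Pa_P$. □

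**Lemma 3.** *We can find a random set $S$ with $E[f(S)+c(S)]\le65(f\cdot y+M)$, in time polynomial in the size of $LP(y)$ in arc form, $\max_iy_i$ and $\max_i1/y_i$.*

*Proof.* Take an optimal solution. Replace each path of $h$ by a *route*, which follows the same points but always stays at the highest level reached so far. A route has no down arcs, uses a subset of the lifts of its path, and costs no more. It ends at or above the end of the path, which we call its *destination*.

An initial segment of a route is a *stub*. From the end of a stub we can return to its source without using a lift, by one horizontal arc followed by down arcs. Since rates decrease with the level, this *return path* costs no more than the stub.

The plan is to discard a few routes and to bring to each source enough flow to feed its remaining routes. Initially all suppliers and routes are *live*. Let $\Phi_i$ be $f_iy_i$ plus the total cost of the live routes of $i$, and let $\Phi^{(r)}$ be the sum of $\Phi_i$ over the live suppliers at the start of round $r=1,2,\dots$. Put $\theta=2^{-r}$. If $\theta\le\min_iy_i$, we open all live suppliers, at cost at most $2^r\Phi^{(r)}$, and stop. Otherwise the round has four steps, in which routes may be split into copies of smaller amounts.

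*Step 1: cutting.* Scan the lifts of the sources, and then the other lifts by increasing level. At a lift $e$, group the live routes through $e$ that are still uncut into *bundles* of amount exactly $\theta\lambda_e$, until less than this amount remains. Cut the bundled routes at the tail of $e$. Each such bundle is its own *helper*. The stub of a live route is now the part before its cut, or the whole route if it is uncut. The stubs through $e$ have total amount at most $\theta\lambda_e$.

*Step 2: discarding.* At each node $z$, sort the uncut routes with destination $z$ from the highest end to the lowest. Group them in this order into bundles of amount $\theta\lambda_z$, where the last may be smaller. The helper of each bundle is the preceding one. The first bundle has no helper, and its routes are *discarded*, although their stubs are still used in this round.

Put $\tau_i=\min\{1,y_i/\theta\}$. Every helper is a full bundle, so by (2) and (4) at most a $\tau_i$ fraction of it comes from supplier $i$. Each bundle helps at most one bundle, which is no larger than itself.

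*Step 3: relaying.* Let $b_i$ be the amount of the live routes of $i$ that are not discarded. Attach a new sink to $s_i$ by an arc of capacity $b_i$. Consider a stub $P$ in a bundle with helper $Q$, and a stub $P'\in Q$. Form a walk that follows $P'$, descends to the end of $P$, takes the return path of $P$, and enters the sink of $i(P)$. Give it the amount $a_Pa_{P'}/a(Q)$, where $a$ denotes amounts.

The walks into the sink of $i$ have total amount $b_i$, of which at most $\tau_{i'}b_i$ comes from any supplier $i'$. The walks that begin with $P'$ have total amount at most $a_{P'}$. Hence Lemma 2 applies, with capacity $\theta\lambda_e$ on each lift $e$. The total cost of the walks is at most twice that of the live routes.

Give the sink of $i$ the value $\Phi_i/b_i$ when $b_i>0$, apply Lemma 2, and open the sampled suppliers. Do this eight times in all. Each time, use the still unfilled part $b_i'$ of $b_i$ as the capacity of the sink arc, and scale the original walks into that sink by $b'_i/b_i$. At the end,

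$$E\Big[\sum_{i:\,b_i>0}\Phi_i\,b_i'/b_i\Big]\le(3/4)^8\,\Phi^{(r)}\le\Phi^{(r)}/8 .$$

*Step 4: retiring.* Double the eight flows and remove the sink arcs. Every supplier with $b_i'\le b_i/2$, including those with $b_i=0$, now receives at least $b_i$ at its source. Such a supplier and its routes stop being live.

Given the state at the start of the round, we get $E[\Phi^{(r+1)}]\le\Phi^{(r)}/4$. The round adds at most $16\theta\lambda_e$ to each lift. Its expected opening cost is at most $8\sum_{i\text{ live}}f_iy_i/\theta$, and its expected flow cost is at most $32$ times the cost of the live routes. Together these are at most $16\cdot2^r\Phi^{(r)}$. The expected cost of all rounds is thus at most

$$\sum_{r\ge1}16\cdot2^r\,4^{1-r}\,\Phi^{(1)}=64\,\Phi^{(1)}\le64(f\cdot y+M).$$

Let $S$ be the set of opened suppliers. Add up $g$, the flows of all rounds, and all routes that were never discarded, each extended down to its destination. Each source outside $S$ receives enough to feed its routes. Each destination $z$ loses at most $\sum_r2^{-r}\lambda_z\le\lambda_z$ by discarding, so (1) shows that all demands are met. The net flow on a lift is at most $g_e+h(e)+16\lambda_e\le\kappa_e$. After cancelling opposite flows we have an $S$-flow, and Lemma 1 gives the cost bound.

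Finally, by (2) and (4) a round creates at most $1+\sum_iy_i/\theta$ bundles at each node or lift, and each bundle splits at most one route. This gives the running time. □

### 2.3 Deriving an Inequality from an Expensive Solution

**Lemma 4.** *In polynomial time we can compute a vector $\beta\ge0$ and a number $Z\ge4M/5$ such that $\beta\cdot y\le880Z$, and $2c(T)+\beta(T)\ge Z$ for every set $T$ of suppliers.*

*Proof.* For a function $q$ on the nodes and an arc $a=(z,z')$, write $\Delta q(a)=q_{z'}-q_z$. Define

$$val(q)=\sum_zD(z)\,q_z-\sum_e\kappa_e\,\Delta q(e).$$

*The dual.* Take optimal primal and dual solutions, with multipliers $p_z,\eta_{iz},\mu_e,\gamma_{ie}\ge0$ for (1)–(4). For supplier $i$, let $len_i$ give the length $2\mu_e+\gamma_{ie}$ to each lift, and its cost to each other arc. Let $\delta_i(z)$ be the $len_i$-distance from $s_i$ to $z$. The dual constraints are

$$\Delta p(a)\le cost(a),\qquad \Delta p(e)=\mu_e,\qquad p_z-\eta_{iz}\le\delta_i(z),$$
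$$\sum_iy_i\eta_{iz}\le p_z,\qquad \sum_iy_i\gamma_{ie}\le32\mu_e,$$

where $a$ ranges over horizontal arcs and $e$ over lifts. Moreover $val(p)=M$, and $0\le\Delta\delta_i(e)\le2\mu_e+\gamma_{ie}$.

Put $\phi_z=h(z)-\lambda_z$, $\rho_e=\kappa_e-g_e\ge32\lambda_e$, and $R=\sum_e\mu_e\rho_e$. By complementary slackness, a path $P$ from $s_i$ to $z$ with $h_P>0$ has $len_i(P)=p_z-\eta_{iz}=\delta_i(z)$. We also have $\sum_i\eta_{iz}h^i(z)=\lambda_zp_z$ and $\sum_i\gamma_{ie}h^i(e)=32\lambda_e\mu_e$, and (3) is tight when $\mu_e>0$. Therefore

$$\phi_zp_z=\sum_{P\text{ ends at }z}h_P\,len(P)\ge0,\qquad \sum_z\phi_zp_z=cost(h)+R. \tag{5}$$

Constraint (1) is tight wherever $p_z>0$. So every $q$ that vanishes where $p$ does satisfies

$$val(q)=\sum_z\phi_zq_z+\sum_ag_a\,\Delta q(a)-\sum_e\rho_e\,\Delta q(e). \tag{6}$$

*Raising the prices.* Put $\psi_i(z)=\max\{0,\frac34p_z-\delta_i(z)\}$ and $m_z=\sum_iy_i\psi_i(z)$. Say that $i$ is *close* to $z$ if $\psi_i(z)>0$. In that case $\eta_{iz}>p_z/4>0$. Hence the suppliers close to any node have total $y$-value at most $4$. Also $m_z\le p_z$, because $\psi_i(z)\le\eta_{iz}$.

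On a horizontal arc, $|\Delta\psi_i(a)|\le2\,cost(a)$. On a lift, $\psi_i$ rises by at most $\mu_e$ and falls by at most $2\mu_e+\gamma_{ie}$. It can rise along an arc only if $i$ is close to the head, and fall only if $i$ is close to the tail. Thus

$$|\Delta m(a)|\le8\,cost(a),\qquad \Delta m(e)\ge-40\mu_e. \tag{7}$$

Consider a path $P$ from $s_i$ with $h_P>0$. It is a shortest path, so $\frac34p-\delta_i$ never increases along it. At each lift this function falls by at least half the length of the lift, and its final value is at least $-len_i(P)/4$. Passing to the positive part therefore loses at most $len_i(P)/4$ of the total fall, and

$$\sum_{\text{lifts }e\in P}-\Delta\psi_i(e)\ \ge\ \frac{len_i(P)-cost(P)}2-\frac{len_i(P)}4 .$$

Multiply by $h_P$ and sum. By (5),

$$\sum_{e,i}h^i(e)\,(-\Delta\psi_i(e))\ge\frac{R-cost(h)}4 .$$

Suppliers with $h^i(e)=0$ contribute at most $4\mu_e$ to $\Delta m(e)$. The others have $\Delta\psi_i(e)\le0$ and $\rho_ey_i\ge32h^i(e)$. Consequently

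$$\sum_e\rho_e\,\Delta m(e)\le4R-8(R-cost(h)).$$

With (5), (6) and (7), this gives $val(m)\ge4R-8M$. Put $\hat p=p+m/40$ and $Z=4M/5+R/10$. Then $val(\hat p)\ge Z$. Furthermore $\hat p\le\frac{41}{40}p$, $|\Delta\hat p(a)|\le2\,cost(a)$ and $\Delta\hat p(e)\ge0$.

*The inequality.* Define

$$\beta_i=\sum_{z:\ i\text{ close to }z}2\phi_zp_z+\sum_{a:\ i\text{ close to its head}}4g_a\,cost(a)+\sum_{e:\ i\text{ close to its tail}}\rho_e(4\mu_e+2\gamma_{ie}).$$

The bound on close suppliers, the dual constraints and (5) give

$$\beta\cdot y\le8(cost(h)+R)+16\,cost(g)+80R\le880Z.$$

Let $c(T)$ be finite, and put $q_z=\min\{\hat p_z,\ 2\min_{i\in T}\delta_i(z)\}$. This function is nonnegative and vanishes at the sources of $T$. It satisfies $|\Delta q(a)|\le2\,cost(a)$ and $\Delta q(e)\ge0$. Summing $\Delta q$ over the flow of Lemma 1 gives $val(q)\le2c(T)$.

Whenever $q_z<\hat p_z$, we have $q_z=2\delta_i(z)$ for some $i\in T$, and this $i$ is close to $z$. Expand $val(\hat p)-val(q)$ by (6).

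- The term of a node $z$ is positive only if $q_z<\hat p_z$, and it is at most $2\phi_zp_z$.
- The term of a horizontal arc is positive only if $q<\hat p$ at its head, and it is at most $4g_a\,cost(a)$.
- The term of a lift is positive only if $q=2\delta_i<\hat p$ at its tail for some $i\in T$. It is then at most $\rho_e\Delta q(e)\le\rho_e(4\mu_e+2\gamma_{ie})$.

Each positive term is thus covered by a term of $\beta(T)$. Hence $Z\le val(\hat p)\le2c(T)+\beta(T)$. □

### 2.4 Searching for the Opening Vector

The next lemma is a standard use of multiplicative weights [3]. We need it again in Sect. 3.

**Lemma 5.** *Let $n$ elements have prices $f_i\ge0$, let $\Lambda>0$, and let $T$ be an unknown set with $f(T)\le\Lambda$. A polynomial-time procedure proposes vectors $y\in(0,2n]^n$ with $f\cdot y\le2\Lambda$, and receives after each proposal a vector $b\ge0$ with $b\cdot y\le1/2$. Among its first $\lfloor17n\ln n\rfloor+1$ answers, one has $b(T)<1$.*

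*Proof.* Put $f_i'=\max\{f_i,\Lambda/n\}$, so that $f'(T)\le2\Lambda$. Start with $x_i=1$, and propose $y_i=2\Lambda x_i/(f'_i\sum_lx_l)$. Truncate each $b_i$ at $1$ and round it down to a multiple of $1/(10n)$, which keeps all numbers of polynomial size. Then multiply $x_i$ by $1+m_i$, where $m_i=b_i\Lambda/(nf_i')\le1$.

In each step $\sum_lx_l$ grows by a factor of at most $1+1/(4n)$. Since $1+m_i\ge2^{m_i}$, after $N$ steps every $i$ satisfies $\ln2\cdot\sum_{\text{steps}}m_i\le\ln n+N/(4n)$. Multiply by $nf_i'/\Lambda$ and sum over $T$. If all answers had $b(T)\ge1$, the rounded ones would have $b(T)\ge0.9$. We would get $0.9N\ln2\le2n\ln n+N/2$, and so $N\le17n\ln n$. □

**Theorem 2.** *There is a randomized polynomial-time algorithm for capacitated facility location with rates that returns a feasible solution, of cost at most $2\cdot10^6$ times the optimum with probability at least $1/2$.*

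*Proof.* Let $T$ be an optimal set, and let $\Lambda$ lie between the optimum and twice the optimum. Delete the suppliers with $f_i>\Lambda$ and run Lemma 5 on the $n$ remaining ones. For a proposal $y$, put $\hat y_i=3520y_i+1/n$, add $2$ to $\hat y_0$, and solve $LP(\hat y)$. Note that $f\cdot\hat y\le7041\Lambda$.

If $M>5\Lambda$, we answer with $b=2\beta/Z$, using Lemma 4. Then $b\cdot y\le1/2$. Also $b(T)\ge1$, since $Z>4\Lambda$ and $\beta(T)\ge Z-2\Lambda$. By Lemma 5, some proposal must therefore have $M\le5\Lambda$.

For this proposal, Lemma 3 gives expected cost at most $65\cdot7046\Lambda$, which is less than $10^6$ times the optimum. Markov's inequality finishes the proof. A wrong estimate $\Lambda$ may yield no solution, in which case we open all original suppliers. □

## 3 The Approximation Algorithm

Let $I$ be a feasible instance of Definition 1, and let $n=|C|$. We delete the facilities with $B_i>n$. We may assume that some two facilities are at positive distance, since otherwise it is optimal to open a cheapest facility alone.

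### 3.1 Aggregating Clients

Ignore the lower bounds and opening costs, and compute a $4$-approximate solution of the weighted $k$-median problem by local search [5]. Let $V$ be its set of at most $k$ distinct locations. Its cost is at most $4\,opt(I)$. The instance $I^1$ is obtained from $I$ by moving each client to its nearest point of $V$. All facilities remain available. Let $W_v$ be the total weight at $v\in V$.

**Theorem 3.** *An $\alpha_1$-approximate solution of $I^1$ is a $(5\alpha_1+4)$-approximate solution of $I$.*

*Proof.* The two instances have the same feasible solutions. By the triangle inequality, the two costs of a solution differ by at most $4\,opt(I)$. In particular, $opt(I^1)\le5\,opt(I)$. □

From now on, distances of clients refer to $I^1$.

### 3.2 Building a Hierarchy of Balls

Let $r_0$ be $1/30$ of the smallest positive distance between facilities. Put $r_t=11^tr_0$, and let $H$ be the first index for which $r_H$ is at least the diameter of $F$. For $v\in V$ and $0\le t\le H$, the *ball* $(v,t)$ has center $v$, level $t$ and radius $r_t$.

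Fix an optimal solution of $I^1$, with open set $S^*$. A ball is *empty* if it contains no facility of $S^*$. Let $T^*$ be the set of empty balls. If the ball $(v,t)$ has price $W_vr_t$, then the price of $T^*$ is at most

$$1.1\sum_vW_v\,d(v,S^*)\le1.1\,opt(I^1). \tag{8}$$

We do not know $T^*$, so we build the hierarchy from a vector $y\ge0$ on the balls, which serves as a fractional guess for it.

For each $t$, scan $V$ in nondecreasing order of $y_{(v,t)}$. Put $v$ into a set $N_t$ if it is farther than $6r_t$ from all points already there. Each $v$ then has a point $a_t(v)\in N_t$ with

$$d(v,a_t(v))\le6r_t,\qquad y_{(a_t(v),t)}\le y_{(v,t)}.$$

We have $N_0=V$ and $|N_H|=1$. A *net ball* is a ball $(u,t)$ with $u\in N_t$.

For $t\ge1$, the *child* $ch(u,t)$ of a net ball is the net ball of level $t-1$ with the least $y$-value among those centered within $3r_t$ of $u$. If $d(u,v)\le2r_t$, then $(a_{t-1}(v),t-1)$ is a candidate. So the child exists, and

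$$y_{ch(u,t)}\le y_{(v,t-1)}\quad\text{whenever } d(u,v)\le2r_t. \tag{9}$$

Passing to children repeatedly gives a chain that ends at a ball $(x,0)$. We call $x$ the *representative* of $(u,t)$. All centers on this chain are within $3(r_t+r_{t-1}+\cdots)\le4r_t$ of $u$. Let $x_t(v)$ be the representative of $(a_t(v),t)$, so that $d(v,x_t(v))\le10r_t$. The representative of the net ball of level $H$ is the *root*.

### 3.3 Adding Penalties

For $x\in V$ and $0\le s\le H$, define the penalty

$$\pi_{x,s}=r_s\sum_{v:\ x_s(v)=x}W_v .$$

In the instance $I^2(y)$, each $x\in V$ chooses one *option*. An option has a level, a bound and a price.

- For each facility $i$ and each $t\le H$ with $d(x,i)\le5r_t$, there is an option $(i,t)$ with level $t$, bound $B_i$ and price $f_i+\sum_{s<t}\pi_{x,s}$.
- Unless $x$ is the root, there is a *null* option with level $H+1$, bound $0$ and price $\sum_{s\le H}\pi_{x,s}$.

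A solution also chooses disjoint sets $J_x\subseteq C$, where $|J_x|$ is the bound of the option of $x$. Its cost is the total price plus the *filling cost* $\sum_x\sum_{j\in J_x}w_j\,d(j,x)$. The instance is feasible, since the root can take any facility while all other points take the null option.

**Lemma 6.** *A solution of $I^2(y)$ can be converted in polynomial time to a solution of $I^1$ of at most $297$ times its cost.*

*Proof.* Let $t_x$ be the level chosen by $x$, and let $i_x$ be its facility if the option is not null. Scan the points with non-null options in nondecreasing order of $t_x$. Keep $x$ unless a point already kept is within $12r_{t_x}$ of it. Open the set $S$ of the facilities $i_x$ of the kept points.

Two kept points $x,x'$ are more than $12\max\{r_{t_x},r_{t_{x'}}\}$ apart, so their facilities are distinct. For each kept $x$, connect $J_x$ to $i_x$. Connect every other client to its nearest open facility. This is feasible, since $1\le|S|\le|V|\le k$.

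Consider $j\in J_x$ with $x$ kept. If $d(j,x)\ge r_{t_x}$, then $d(j,i_x)\le6\,d(j,x)$. Otherwise $d(j,i_x)\le6r_{t_x}$, while the separation shows that every other open facility is farther than $6r_{t_x}$ from $j$. The connection cost is thus at most $6$ times the filling cost plus $\sum_vW_v\,d(v,S)$.

For $v\in V$, let $s$ be the least level such that $x=x_s(v)$ has $t_x\le s$. It exists because the root has no null option. Some kept point of level at most $s$ is within $12r_s$ of $x$, so

$$d(v,S)\le(10+12+5)\,r_s=27r_s .$$

If $s=0$, this forces $d(v,S)=0$. Otherwise $d(v,S)\le297r_{s-1}$, and the price paid by $x_{s-1}(v)$ contains the term $W_vr_{s-1}$. The prices also contain the opening costs, as separate terms. □

To bound the optimum of $I^2(y)$, define vectors $\xi^1,\xi^2\ge0$ on the balls by requiring, for all vectors $y'$,

$$\xi^1\cdot y'=\sum_{v}\sum_tW_vr_t\,y'_{(a_t(v),t)},\qquad \xi^2\cdot y'=\sum_v\sum_{t\ge1}\ \sum_{u\in N_t:\ d(u,v)\le2r_t}W_vr_t\,y'_{ch(u,t)} .$$

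Let $\xi=\xi^1+\xi^2$. The innermost sum has at most one term. The choice of $a_t(v)$ and (9) therefore give

$$\xi\cdot y\le12\sum_{v,t}W_vr_t\,y_{(v,t)}. \tag{10}$$

**Lemma 7.** $opt(I^2(y))\le6\,opt(I^1)+6\,\xi(T^*)$.

*Proof.* Call a net ball *critical* if it has level $0$ or its child is empty. Let $\bar r_v$ be the largest $r_t$ such that $t\ge1$ and some critical ball $(u,t)$ has $d(u,v)\le2r_t$. Put $\bar r_v=0$ if there is none. Then $\sum_vW_v\bar r_v\le\xi^2(T^*)$.

A facility lies in at most one net ball of each level. If $o\in S^*$ lies in some critical ball, let $(u,t)$ be the highest one. We say that $o$ *offers* the option $(o,t)$ to the representative $x$ of this ball. The option exists because $d(x,o)\le5r_t$.

Each point accepts an offer of the lowest level it receives, and takes the null option if it receives none. If $x$ accepts the offer of $o$, then $J_x$ consists of $B_o$ of the clients that the optimum connects to $o$. Each facility makes at most one offer. So these sets are disjoint, and each opening cost is paid at most once.

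*Claim. If $(a_s(v),s)$ is not empty and $\bar r_v\le r_s$, then $x_s(v)$ receives an offer of level at most $s$.*

Follow the chain from $(a_s(v),s)$ down to its first critical ball $(u,t)$. This ball is not empty, since a non-critical ball has a non-empty child. Take $o\in S^*$ in it. It suffices to show that $o$ lies in no critical ball $(u',t')$ with $t'>t$. Suppose that it does.

If $t'\le s$, the center of the chain's ball of level $t'$ is within $4r_{t'}+r_t+r_{t'}\le6r_{t'}$ of $u'$. The two balls then coincide, but the chain's ball of level $t'$ is not critical.

If $t'>s$, then $d(v,o)\le(6+4+1)r_s\le r_{t'}$. Hence $d(v,u')\le2r_{t'}$ and $\bar r_v\ge r_{t'}>r_s$. Both cases are contradictory, which proves the claim.

Taking $s=H$ shows that the root receives an offer, so our solution is feasible. The claim also shows that the penalty term $W_vr_s$ is paid only if $(a_s(v),s)$ is empty or $r_s<\bar r_v$. The penalties therefore total at most $\xi^1(T^*)+\frac1{10}\sum_vW_v\bar r_v$.

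Finally, let $j\in J_x$ be located at $v$, where $x$ accepted the offer made by $o$ from the ball $(u,t)$. If $t=0$, then $d(o,x)=0$. Otherwise $d(o,x)\le5r_t$, and either $d(v,o)\ge r_t$, or $d(v,u)\le2r_t$ and so $\bar r_v\ge r_t$. In every case

$$d(v,x)\le6\,d(v,o)+5\,\bar r_v .$$

Adding the opening costs, the penalties and the filling cost proves the lemma. □

**Theorem 4.** *In polynomial time we can compute a list of vectors $y$, one of which satisfies $opt(I^2(y))\le647\,opt(I^1)$.*

*Proof.* Take $\Lambda$ with $1.1\,opt(I^1)\le\Lambda\le2.2\,opt(I^1)$. Run Lemma 5 on the balls, with prices $W_vr_t$ and unknown set $T^*$. This is allowed by (8). Answer each proposal $y$ with $b=\xi/(48\Lambda)$, which satisfies $b\cdot y\le1/2$ by (10).

Some proposal then has $\xi(T^*)<48\Lambda$. For this proposal, Lemma 7 gives $opt(I^2(y))\le294\Lambda\le647\,opt(I^1)$. The list consists of all proposals for all estimates $\Lambda$. □

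### 3.4 Interchanging Clients and Facilities

We convert $I^2=I^2(y)$ to an instance $I^3$ of Definition 2. Each $x\in V$ has demand $n+1$. Each client $j$ becomes a supplier at its location, with opening cost $0$, capacity $1$ and rate $w_j$.

For each $x$, round the positive prices of its options up to powers of two. Let $p_1<p_2<\cdots$ be the distinct resulting prices, where $p_1$ may be zero. Let $b_\ell$ be the least bound of an option with rounded price at most $p_\ell$, and put $b_0=n+1$. For each $\ell$, place at $x$ a supplier with opening cost $p_\ell$, capacity $b_{\ell-1}-b_\ell$ and rate $w_{\max}=\max_jw_j$. We call these suppliers the *items* of $x$.

**Theorem 5.** *An $\alpha_3$-approximate solution of $I^3$ can be converted in polynomial time to a $4\alpha_3$-approximate solution of $I^2$.*

*Proof.* Take a solution of $I^2$, and suppose that the option of $x$ has rounded price $p_\ell$. Open the items $1,\dots,\ell$ of $x$. They cost at most $2p_\ell$, which is at most four times the original price. They supply $n+1-b_\ell$ units at $x$ for free, and $b_\ell$ clients of $J_x$ supply the rest. Hence $opt(I^3)\le4\,opt(I^2)$.

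Conversely, take a solution of $I^3$ with an integral shipment. Suppose that an open item of $x$ has a unit of capacity that is not delivered to $x$. The items of $x$ have total capacity at most $n+1$, so $x$ receives a unit from some supplier that is not one of its items. Replace that unit by the item's unit. If the item's unit was going to another point, send the displaced unit there instead.

No rate exceeds $w_{\max}$, so by the triangle inequality the cost does not increase. After polynomially many exchanges, every open item delivers its whole capacity to its own point.

There are only $n$ clients, so each $x$ has an open item. Let $\ell$ be the largest index of one. At least $b_\ell$ clients are then shipped to $x$. Choose an option with bound $b_\ell$ and price at most $p_\ell$, and let $J_x$ consist of $b_\ell$ of these clients. This is a solution of $I^2$ of no greater cost. □

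### 3.5 Combining Everything

We construct $I^1$ and the list of Theorem 4. For each $y$ on the list, we solve $I^3$ by Theorem 2 and convert the result by Theorem 5 and Lemma 6. We return the cheapest solution found, which is always feasible.

For the good vector $y$, with probability at least $1/2$, we have $\alpha_3=2\cdot10^6$. The ratio for $I^1$ is then at most

$$\alpha_1=297\cdot4\alpha_3\cdot647<1.6\cdot10^{12}.$$

By Theorem 3, the ratio for $I$ is at most $5\alpha_1+4<10^{13}$. This proves Theorem 1. □
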